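# The Price of Exact Equilibria in Nash Q-learning with Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Nash Q-learning with optimistic value iteration (NQOVI) learns a general-sum linear Markov game by solving stage games for exact Nash equilibria. Its published regret bound is logarithmic in the number $n$ of agents and independent of the number $A$ of actions. We show that this bound is false, and we find the rate that replaces it. For every way of selecting equilibria and every bonus, some two-step game of constant feature dimension forces regret $\tilde\Omega(\min\{K,\sqrt{nAK}\})$ over $K$ episodes. Conversely, welfare-maximizing selection has regret $\tilde O(\sqrt{sK})$ in two-step games of constant dimension, where $s$ bounds the total number of actions and the number of distinct feature vectors at a state. The hard games have $s=O(nA)$, so the bounds match. The upper bound extends to every horizon.

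## 1 Introduction

Multi-agent reinforcement learning (MARL) is used in game playing, robotics and the control of networked systems (Zhang et al., 2021). One of its basic algorithms is *Nash Q-learning* (Hu and Wellman, 2003). It replaces the maximum in the Bellman update by the value of a Nash equilibrium of the *stage game*, whose payoffs are the agents' current Q-functions. Hu and Wellman proved convergence when these equilibria are always global optima or always saddle points.

Cisneros-Velarde and Koyejo (2023) combined this update with optimism and linear function approximation. For the resulting algorithm, NQOVI, they stated a regret bound of $\tilde O(\sqrt{d^3H^5K})$, where $d$ is the feature dimension and $H$ the horizon. The statement allows arbitrary equilibria. The number of agents enters only through a logarithm, and the number of actions does not enter at all.

There is a reason to look again at these two quantities. A maximum is insensitive to small changes in its arguments, however many there are. An equilibrium can carry out a computation on the payoffs, and a larger game can carry out a longer one. In NQOVI, those payoffs come from the same data on which the equilibrium values are then regressed. This leads to our question:

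*How much can exact stage-game equilibria overfit the data, and what does this cost as agents and actions are added?*

We find that the equilibria can recover about $nA$ separate visit counts from a constant number of regression parameters. The cost in regret is a factor of $\sqrt{nA}$.

**Contributions.**

- We prove a lower bound of $\tilde\Omega(\min\{K,\sqrt{nAK}\})$ for all $n,A\ge2$, with $H=2$ and $d$ constant. It holds for **every** selection rule and **every** bonus. Neither careful selection nor retuning can therefore recover the published bound.
- We prove that unmodified NQOVI with welfare-maximizing selection has regret $\tilde O(\sqrt{d^2(d+n)H^4sK})$. For $H=2$ the bound is $\tilde O(\sqrt{d^3sK})$, which matches the lower bound in $n$, $A$ and $K$ simultaneously.
- We give a concentration inequality for linear Markov games that needs only a bound on pseudo-dimension. It applies to value functions that are discontinuous in their parameters.

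### 1.1 Related Works

**Multi-agent RL.** Liu et al. (2021) analyze optimistic Nash value iteration in tabular games, and Xiong et al. (2023) treat general function approximation with a different algorithm. The closest work is that of Xie et al. (2020). They observe that equilibria are unstable under payoff perturbations, which obstructs covering arguments. Their algorithm for zero-sum games therefore rounds its parameters before solving a stage game. Li et al. (2026) also round, and obtain the minimax rate for zero-sum games. Gonzales et al. (2026) point out the instability of the Nash step in NQOVI and adopt a smooth solution concept. The last two papers both quote the published NQOVI bound. We know of no earlier counterexample to it.

**Games as circuits, and uniform convergence.** Simulating arithmetic by equilibria is standard in complexity theory (Daskalakis et al., 2009). Our construction draws on imitation games (McLennan and Tourky, 2010), the triangular complementarity systems of Mehta (2014), and bit extraction by piecewise linear networks (Bartlett et al., 1998; Telgarsky, 2016). The new difficulty is that the payoffs are learned, carry a nonlinear bonus, and depend on earlier equilibrium play. Our upper bound adapts the coupling of Haghtalab et al. (2021), the net argument of Haussler and Welzl (1987), the counting method of Goldberg and Jerrum (1995), and a standard deformation from real algebraic geometry (Basu et al., 2006).

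Section 2 gives the setting and Section 3 the results. Section 4 states the main lemmas and sketches the proofs, and Section 5 concludes. Complete proofs are in the Appendix.

### 1.2 Notation

We write $[k]=\{1,\dots,k\}$, $\|v\|_M=\sqrt{v^\top Mv}$, $z_+=\max\{z,0\}$ and $\operatorname{sgn}(0)=1$. The symbols $O,\Omega$ hide absolute constants, and a tilde also hides logarithmic factors.

## 2 Preliminaries

An episodic Markov game (MG) has $n$ agents, a standard Borel state space $\mathcal S$, a finite joint action space $\mathcal A=\prod_i\mathcal A_i$, a horizon $H\ge2$ and an initial state $s_o$. We write $V_h^{i,\pi}$ for agent $i$'s value under a product policy $\pi$, and $V_h^{i,\dagger,\pi_{-i}}$ for its best-response value against $\pi_{-i}$. The mean of $V$ at the next state is $\mathbb P_hV(x,a)$.

**Linear Markov games.** There is a known Borel map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ with $\|\phi\|\le1$ such that
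$$r_h^i(x,a)=\langle\phi(x,a),\theta_h^i\rangle\in[0,1],\qquad \mathcal P_h(\cdot\mid x,a)=\langle\phi(x,a),\mu_h(\cdot)\rangle .$$
Rewards are deterministic, $\|\theta_h^i\|\le\sqrt d$, and $\int\|\mu_h(dx)\|\le\sqrt d$.

**Definition 2.1 (Size).** A linear MG has *size at most $s$* if $\sum_i|\mathcal A_i|\le s$ and, for every state $x$, the map $\phi(x,\cdot)$ takes at most $s$ distinct values.

For example, if agents have two actions and the features depend only on the state and on how many take the first action, then $s=2n$. In general, $s$ can be as large as the number of joint actions.

**Performance metric.** The regret of the policies $\pi^1,\dots,\pi^K$ is
$$\mathrm{Regret}(K)=\sum_{k=1}^K\max_{i\in[n]}\Big(V_1^{i,\dagger,\pi^k_{-i}}(s_o)-V_1^{i,\pi^k}(s_o)\Big).$$

**Static games.** A static game is a tuple of $n$ payoff functions on $\mathcal A$.

**Definition 2.2 (Selection rule).** A *selection rule* is a Borel map that assigns to each static game one of its Nash equilibria. A *welfare rule* selects an equilibrium that maximizes the sum of payoffs. It breaks ties by agent 1's payoff, then agent 2's, and so on.

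**Pseudo-dimension.** The pseudo-dimension of a class of functions $V:\mathcal S\to\mathbb R$ is the VC dimension of the sets $\{(x,t):V(x)\ge t\}$. Our classes have Borel parametrizations by Euclidean vectors, so the events below are universally measurable.

## 3 Nash Q-learning and its analysis

**Algorithm 1 (NQOVI; Cisneros-Velarde and Koyejo, 2023).** The inputs are a bonus $\beta>0$ and a selection rule $\sigma$. Write $\phi_h^\tau=\phi(x_h^\tau,a_h^\tau)$. In episode $k$, set $V_{H+1}^{i,k}=0$ and compute, for $h=H,\dots,1$ and all $i$,
$$\begin{aligned}
\Lambda_h^k&=I+\textstyle\sum_{\tau<k}\phi_h^\tau(\phi_h^\tau)^\top,\\
w_h^{i,k}&=(\Lambda_h^k)^{-1}\textstyle\sum_{\tau<k}\phi_h^\tau\big[r_h^i(x_h^\tau,a_h^\tau)+V_{h+1}^{i,k}(x_{h+1}^\tau)\big],\\
Q_h^{i,k}&=\min\big\{\langle w_h^{i,k},\phi\rangle+\beta\|\phi\|_{(\Lambda_h^k)^{-1}},\,H\big\},\\
\pi_h^k(x)&=\sigma\big((Q_h^{i,k}(x,\cdot))_{i\in[n]}\big),\qquad V_h^{i,k}(x)=\mathbb E_{a\sim\pi_h^k(x)}Q_h^{i,k}(x,a).
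\end{aligned}$$
Then play $\pi^k$ for one episode.

**Remark 3.1 (About the pseudocode).** Line 7 of the original pseudocode refers to a state that has not yet been observed. We follow the original analysis, which solves the stage game at each past next state. The regularizer is $1$, as in the original theorem.

**Theorem 3.1 (Lower bound for every selection rule).** *There are absolute constants $c,C_0,d_0,K_0>0$ with the following property. Let $n,A\ge2$, $K\ge K_0$ and $\beta>0$, and let $\sigma$ be any selection rule. Then there is a linear MG with $n$ agents, $A$ actions each, $H=2$, $d=d_0$ and size at most $C_0nA$, on which NQOVI satisfies*
$$\mathbb E\,\mathrm{Regret}(K)\ge c\min\Big\{K,\sqrt{nAK/\log^3K}\Big\}.$$

**Theorem 3.2 (Upper bound for welfare rules).** *There is an absolute constant $c_\beta$ with the following property. Consider a linear MG of size at most $s$, and let $\delta\in(0,1)$ and $\iota=\log(2ndKH/\delta)$. Put $\ell=d^2$ if $H=2$, and $\ell=d(d+n)$ otherwise. With a welfare rule and $\beta=c_\beta H\iota\sqrt{\ell s}$, NQOVI satisfies, with probability at least $1-\delta$,*
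$$\mathrm{Regret}(K)=O\Big(\sqrt{d\,\ell\,H^4sK\iota^3}\Big).$$

**Sample efficiency.** Consider the class of games described in Theorem 3.1. With the best rule and the best bonus, the worst-case expected regret of NQOVI on this class is
$$\tilde\Theta\big(\min\{K,\sqrt{nAK}\}\big).$$
Thus $\tilde\Theta(nA/\epsilon^2)$ episodes are necessary and sufficient for a small average regret $\epsilon$.

**About the number of agents.** The dependence on $n$ is polynomial even with two actions per agent and a fixed $d$. Theorem 3.1 of Cisneros-Velarde and Koyejo (2023) would give expected regret $O(\sqrt K\log(nK))$ on our games. For large $K$ this fails already when $nA$ is of order $\log^6K$. When $nA\ge K\log^3K$, the regret is linear.

**Comparison with the original analysis.** Its covering lemma (Lemma 4.1 there) holds the opponents' policy $\pi_{-i}$ fixed. The lemma is then applied to $\pi_{-i}^k$, which depends on the data. Our construction stores the sample in exactly this policy.

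**Comparison with single-agent RL.** For $n=1$, NQOVI is the algorithm of Jin et al. (2020), whose regret is $\tilde O(\sqrt{d^3H^4K})$ for any number of actions. For $n\le d$, Theorem 3.2 is that bound times $\sqrt s$. A second agent already makes this factor necessary.

**Comparison with Hu and Wellman (2003).** An agent's value is its largest payoff at a global optimum, and its max-min payoff at a saddle point. Both are 1-Lipschitz in the agent's own payoffs, so the usual covering argument applies under either condition. The factor $\sqrt s$ is a cost of dropping these conditions.

**Comparison with Xie et al. (2020).** Instability shows that one proof technique fails, whereas Theorem 3.1 shows that the conclusion fails. The theorem concerns exact equilibria of unrounded Q-functions and uses features with exponentially small entries. It does not apply to algorithms that round.

## 4 Proving the main results

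The proofs rest on three lemmas. The first concerns the game of Appendix B.1, which has $N$ pairs of *probe states* $(q,\varsigma)\in[N]\times\{\pm1\}$ and needs $O(N\log^2K)$ actions in total. Let $S_q$ be the number of past visits to $(q,1)$ minus the number to $(q,-1)$. An episode is *regular* if a condition on the visits to six auxiliary states holds; the condition is given in Appendix B.1.

**Lemma 4.1 (Equilibria that recall the sample).** *Let $\beta\ge1$, and let $\varepsilon=\beta/\sqrt K$ be at most a small absolute constant. In a regular episode, take any Nash equilibrium of the step-2 stage game at $(q,\varsigma)$. Agent 1's expected reward and expected Q-value are both*
$$\tfrac9{16}+\tfrac1{16}\,\varsigma\operatorname{sgn}(S_q)+O(\varepsilon).$$

For a parameter $\vartheta=(w^1,\dots,w^n,\Gamma)$ with $\Gamma\succ0$, consider the static game at $x$ in which agent $j$ receives $\min\{\langle w^j,\phi(x,a)\rangle+\|\phi(x,a)\|_\Gamma,H\}$. Let $V^i_\vartheta(x)$ be agent $i$'s value under a welfare rule.

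**Lemma 4.2 (Bounding the pseudo-dimension).** *Suppose the game has size at most $s$ and $\vartheta$ is confined to an affine space of dimension at most $\ell$. Then $\{V^i_\vartheta\}$ has pseudo-dimension $O(\ell s\log(2n))$.*

**Lemma 4.3 (Concentration without continuity).** *Fix $h$ and a class $\mathcal V$ of pseudo-dimension at most $D$. With probability at least $1-\delta$, for all $k\le K$ and all $V\in\mathcal V$ with values in $[0,H]$,*
$$\Big\|\sum_{\tau<k}\phi_h^\tau\big[V(x_{h+1}^\tau)-\mathbb P_hV(x_h^\tau,a_h^\tau)\big]\Big\|^2_{(\Lambda_h^k)^{-1}}=O\big(H^2(d+D)\log(2dK/\delta)\big).$$

**The role of the lemmas.** Lemma 4.1 holds for all equilibria and all past actions, which is why selection cannot help. Lemma 4.2 limits how much a game of size $s$ can recall. Lemma 4.3 turns that limit into a confidence bound for adaptively collected data.

### 4.1 Proof sketch of Theorems 3.1 and 3.2

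In the lower bound, agent 1 first chooses between a safe action and a risky one that may lead to a uniformly random probe state. By Lemma 4.1, exactly one state in each pair has a high value, so the true mean over probe states is $9/16+O(\varepsilon)$. But the high state is always the one visited more often. The empirical mean is therefore too large by order $\sum_q|S_q|/K\approx\sqrt{N/K}$. We make the safe action better by a small multiple of this amount. NQOVI keeps taking the risky action and loses $\Omega(\sqrt{NK})$.

For the upper bound, Lemmas 4.2 and 4.3 show that the bonus dominates the regression error. The equilibrium property then gives optimism against best responses, and the regret is bounded by the sum of the bonuses.

## 5 Conclusion

Solving stage games exactly makes the regret of NQOVI grow with the square root of their size, under any selection rule. Welfare maximization attains this rate in two-step games of constant dimension. For $H>2$, our bounds differ by a factor of $\sqrt n$ at fixed $d$ and $H$. We also leave open whether the number of distinct feature vectors can be removed from the upper bound, so that only $\sum_i|\mathcal A_i|$ remains.

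# APPENDIX

## A Auxiliary results

**Lemma A.1 (Abbasi-Yadkori et al., 2011, Theorem 1 and Lemma 11).** *Let $\phi_\tau\in\mathbb R^d$ be predictable with $\|\phi_\tau\|\le1$, and let $\Lambda_k=I+\sum_{\tau<k}\phi_\tau\phi_\tau^\top$. Then $\sum_{k\le K}\|\phi_k\|^2_{\Lambda_k^{-1}}\le2d\log(1+K)$. If $\xi_\tau$ are martingale differences with $|\xi_\tau|\le H$, then with probability at least $1-\delta$, for all $k\le K$,*
$$\Big\|\sum_{\tau<k}\phi_\tau\xi_\tau\Big\|^2_{\Lambda_k^{-1}}\le H^2\big(d\log(1+K)+2\log(1/\delta)\big).$$

**Lemma A.2 (Warren, 1968; see also Goldberg and Jerrum, 1995).** *Take $M\ge\ell$ nonzero polynomials of degree at most $g$ on $\mathbb R^\ell$. The number of their sign vectors is at most $(CgM/\ell)^\ell$, with $C$ absolute. The same bound holds for the number of connected components of the set where none of them vanishes.*

We also use Sauer's lemma: a set system of VC dimension $D$ has at most $(T+1)^D$ traces on $T$ points.

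## B Proving Theorem 3.1

### B.1 The game

Let $K\ge K_0$ and $1\le N\le K$. The symbol $\Pi$ stands for a factor $K^C$, where the absolute constant $C$ may change between uses. Set
$$b=\lceil\log_2 8K\rceil,\qquad \eta=K^{-C_2Nb},\qquad m=10Nb+\lceil7\log_2(1/\eta)\rceil,\qquad \eta'=\eta^{m+6}.$$
Then $m=O(N\log^2K)$, and $m\le K^2$ for large $K_0$. The exponents in $\Pi$ therefore do not depend on $C_2$. We choose $C_2$ so that $\Pi^{10Nb}\eta\le1/K$ for every $\Pi$ below.

We use features of norm at most $2$ and regularizer $4$. Halving the features and doubling $\theta,\mu$ gives the same Q-functions with regularizer $1$. The norms of $\theta,\mu$ are bounded by absolute constants, so padding with zeros to a constant dimension $d_0$ meets the conditions of Section 2.

**Coordinates and rewards.** There are fourteen basis vectors:

- the five vectors $e_{\rm risky},e_{\rm safe},e_{\rm unit},e_{\rm copy},e_{\rm null}$;
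- a vector $e_o$ for each *outcome* $o=(o_1,o_2)\in\{0,1\}^2$;
- a vector $f_u$ for each *register* $u\in\{0,1\}^2\cup\{*\}$.

Put $o(u)=u$ for $u\ne*$, and $o(*)=00$. There are $\lfloor n/2\rfloor$ *row agents*, including agent 1. The others are *column agents*. Their reward parameters at step 2 are
$$\theta^{\rm row}=e_{\rm unit}+\sum_o\Big(\frac12+\frac{2o_2-o_1}8\Big)e_o,\qquad \theta^{\rm col}=e_{\rm copy}+\sum_o\Big(\frac14+\frac{3o_1-o_2}8\Big)e_o.$$
At step 1 every agent has parameter $(\frac1{32}+\Delta)e_{\rm safe}$, where $\Delta=\sqrt{N/K}/256$.

**States and transitions.** Besides $s_o$ and the probe states, there are six *auxiliary states* $x_o,x_{\rm copy},x_{\rm unit}$. Their features are $e_o,e_{\rm copy},e_{\rm unit}$ under every action. At $s_o$ the feature is $e_{\rm risky}$ if agent 1 takes its first action, and $e_{\rm safe}$ otherwise.

At step 1, both choices lead to $x_{\rm unit}$ with probability $\frac1K$, to $x_{00}$ with probability $\frac1{10}-\frac1K$, and to each other auxiliary state with probability $\frac1{10}$. The remaining mass $\frac12$ goes to a uniform probe state under the risky action, and to $x_{00}$ under the safe one.

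Register coordinates carry the zero measure. Every other coordinate measure not yet specified is the point mass at $x_{00}$. These kernels are valid because the non-register coordinates of every feature will sum to one.

An episode is *regular* if, before it, $x_{\rm unit}$ has been visited at step 2 exactly once and each other auxiliary state at least $K/40$ times.

**Actions at a probe state.** Assume $m\le\lfloor n/2\rfloor(A-1)$. Split the *nodes* $1,\dots,m$ into at most $\lfloor n/2\rfloor$ consecutive blocks of length at most $A-1$. Give each block to one row agent and one column agent. Each agent picks a node of its block or passes; spare actions count as passing.

Let $J$ consist of the nodes picked by row agents, together with $m+1$. The *column* $l$ is the largest node picked by a column agent, or $0$ if all of them pass. At the state $(q,\varsigma)$, put $L=8+2bq$ and
$$o=\begin{cases}00,&l\le L,\\(\mathbf 1[l\in J],\mathbf 1[l+1\in J]),&l>L,\end{cases}\qquad u=\begin{cases}*,&l=0,\\o,&l\ge1.\end{cases}$$
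The *code* of the state is $\chi=\varsigma2^{-b(q+1)}$. The feature is
$$\begin{aligned}\phi={}&e_o+\eta^2\chi f_u+\eta^3\big(8m^2\mathbf 1[l\in J,\,l\le L]-l\big)(e_{\rm copy}-e_{\rm null})\\&+\sum_{j\in J}v_{jl}-\eta'|J|\,\mathbf 1[l=m]\,(e_{\rm unit}-e_{\rm null}).\end{aligned}\tag{1}$$
The second term records the visit. The third makes column agents imitate row agents. The vectors $v_{jl}$, defined next, make nodes $1,\dots,L$ decode the record. The later nodes amplify the result, and the last term removes unwanted equilibria.

**The decoding network.** Let $t_u$ be the sum of the codes over past probe visits with register $u$. Then
$$\sum_ut_u=\sum_{q'}S_{q'}2^{-b(q'+1)}.\tag{2}$$
Let $\lambda_o$ be $4$ plus the number of past step-2 features with leading term $e_o$, and define $\lambda_{\rm copy},\lambda_{\rm unit}$ likewise. Put
$$\kappa_o=\big(\theta^{\rm row}_o-\mathbf 1[o=00]\,\beta\sqrt{\lambda_{00}}/4\big)/\lambda_o.$$
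Under the hypotheses of Lemma 4.1, $\kappa_{00}$ is negative, the other $\kappa_o$ are positive, and $1/\Pi\le|\kappa_o|\le\Pi$.

The network has $z_0=1$ and equations $|\alpha_{jj}|z_j=(\sum_{l<j}\alpha_{jl}z_l)_+$ for $j\in[L]$. Here $\alpha_{jj}=-1$ unless stated otherwise.

1. The first node is $z_1=z_0$.
2. Each register $u$ has a node with $\alpha_{jj}=-|\kappa_{o(u)}|$ and input $|\kappa_{o(u)}|(z_0/10+t_uz_{l_u})$. Here $l_*=1$, and $l_u=0$ for $u\ne*$. Let $\xi_0$ be the sum of these five nodes plus $2^{-bq}z_0/4$.
3. For $r=1,\dots,bq+1$, two nodes compute $(\xi_{r-1})_+$ and $(\xi_{r-1}-z_0/2)_+$. Let $\xi_r$ be twice the first minus four times the second.
4. The *output* is $\sum_{l\le L}\alpha_{L+1,l}z_l:=\varsigma\big(2^{b-1}(\xi_{bq+1}-z_0/2)+z_0/2\big)$.

The signs of the $\kappa_o$ are known. Each $\alpha_{jl}$ is therefore a fixed linear combination of the symbols $1$, $\kappa_o$ and $\kappa_{o(u)}t_u$. Obtain $v_{jl}$ from $\alpha_{jl}$ by the substitutions
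$$1\mapsto v_\circ:=5\eta^5(e_{\rm unit}-e_{\rm null}),\qquad \kappa_o\mapsto\tfrac14\big(\theta_o^{\rm row}v_\circ-\eta^5(e_o-e_{\rm null})\big),\qquad \kappa_{o(u)}t_u\mapsto\eta^3f_u.$$
All other $v_{jl}$ are zero. These vectors do not depend on the data, and all rewards lie in $[0,1]$.

Each column $0<l<m$ gives $O(1)$ distinct features, and column $m$ gives $O(m)$. Column $0$ also gives $O(m)$, because all but $O(1)$ of the nonzero $v_{j0}$ equal $-v_\circ/2$. The size is thus $O(nA)$.

### B.2 Preliminary technical results

Assume the hypotheses of Lemma 4.1 until the end of its proof.

**Lemma B.1 (Decoding).** *The output is at least $3/8$ if $\varsigma=\operatorname{sgn}(S_q)$, and at most $-3/8$ otherwise.*

*Proof.* Since $\sum_u|t_u|\le K2^{-2b}\le1/64$, the register nodes equal $1/10+t_u$. Hence $\xi_0=\frac12+\sum_ut_u+2^{-bq}/4\in[0,1]$. On $[0,1]$, item 3 applies the map $\xi\mapsto2\operatorname{dist}(\xi,\mathbb Z)$, so $\xi_{bq+1}=2\operatorname{dist}(2^{bq}\xi_0,\mathbb Z)$. By (2),
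$$2^{bq}\xi_0\equiv\tfrac14+2^{-b}(S_q+\rho)\pmod1,\qquad|\rho|\le K2^{-b}\le\tfrac18.$$
The right side of the congruence lies in $(0,\frac12)$. The output is therefore $\varsigma(S_q+\rho+\frac12)$. ∎

Write $\Lambda=\Lambda_2^k$. Rewards are deterministic, so an agent with parameter $\theta$ assigns to a feature $\psi$ the unclipped Q-value
$$F(\psi)=\langle\theta-4\Lambda^{-1}\theta,\psi\rangle+\beta\|\psi\|_{\Lambda^{-1}}.$$

**Lemma B.2 (Expansion of the Q-values).** *Let $\psi=e_o+\eta^2\chi f_u+O(\Pi\eta^3)$, where $o$ is an outcome and $|\chi|\le1$.*

*(a) For both types of agent, $F(\psi)=\theta_o+O(\varepsilon)$, so no clipping occurs. Derivatives in register directions are $O(\Pi\eta^2)$.*

*(b) Up to errors $O(\Pi\eta^3)$, we have $\partial_{\rm null}F=0$ for both types, and*
$$\partial_{\rm unit}F^{\rm row}=\tfrac15,\qquad\partial_{\rm copy}F^{\rm row}=0,\qquad\partial_{\rm copy}F^{\rm col}=1-4/\lambda_{\rm copy}.$$

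*(c) If $o=00$, then up to the same errors, for every outcome $o'$ and every register $u'\ne u$,*
$$\partial_{e_{o'}}F^{\rm row}=\theta^{\rm row}_{o'}-4\kappa_{o'},\qquad\partial_{f_{u'}}F^{\rm row}=\eta^2\kappa_{o(u')}t_{u'}.$$

*Proof.* Let $\Lambda_0$ be diagonal with entries $\lambda_o,\lambda_{\rm copy},\lambda_{\rm unit}$ in the corresponding coordinates and $4$ elsewhere. Whatever actions were taken,
$$\Lambda=\Lambda_0+\eta^2E+O(\Pi\eta^3),\qquad E=\sum_{u'}t_{u'}\big(e_{o(u')}f_{u'}^\top+f_{u'}e_{o(u')}^\top\big).$$
Thus $\Lambda^{-1}=\Lambda_0^{-1}-\eta^2\Lambda_0^{-1}E\Lambda_0^{-1}+O(\Pi\eta^3)$. Up to $O(\Pi\eta^3)$, this gives $\|\psi\|_{\Lambda^{-1}}=\lambda_o^{-1/2}$ and
$$\Lambda^{-1}\psi=\frac{e_o}{\lambda_o}+\frac{\eta^2\chi}4f_u-\sum_{u':\,o(u')=o}\frac{\eta^2t_{u'}}{4\lambda_o}f_{u'},\qquad 4\Lambda^{-1}\theta=4\Lambda_0^{-1}\theta-\sum_{u'}\frac{\eta^2t_{u'}\theta_{o(u')}}{\lambda_{o(u')}}f_{u'}.$$
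Substitute these into $F$ and into $\nabla F=\theta-4\Lambda^{-1}\theta+\beta\Lambda^{-1}\psi/\|\psi\|_{\Lambda^{-1}}$. Regularity gives $\lambda_o\ge K/40$ and $\lambda_{\rm unit}=5$, and the claims follow. ∎

**Proof of Lemma 4.1.** Fix an equilibrium. Let $p_j=\Pr[j\in J]$, so $p_0=0$ and $p_{m+1}=1$. Let $y$ be the law of the column, which is independent of $J$.

*Column payoffs.* Let $W_l$ be the column agents' expected Q-value in column $l$, minus $F^{\rm col}(e_{00})$. Put $\zeta=(1-4/\lambda_{\rm copy})\eta^3$. By (1), Lemma B.2 and the mean value theorem,
$$W_l=-\zeta l+\begin{cases}8m^2\zeta p_l,&l\le L,\\(\frac38+O(\varepsilon))p_l-(\frac18+O(\varepsilon))p_{l+1},&l>L,\end{cases}\tag{3}$$
up to an error of at most $\Pi\eta^4\le\zeta/4$.

*Row payoffs.* The gain of a row agent from picking its node $j$ instead of passing is
$$G_j=\sum_{l\le j}C_{jl}y_l-\gamma_j.$$
Here $\gamma_j$ comes from the last term of (1). By Lemma B.2(b), it lies in $[\eta'y_m/10,\ \eta'y_m]$. The coefficients are averages over the other row agents' choices, and satisfy
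$$\begin{aligned}C_{jl}&=\eta^5(\alpha_{jl}+O(\Pi\eta))&&(j\le L+1,\ l\le L),\\ C_{jj}&=-\tfrac18+O(\varepsilon)&&(j>L),\\ C_{j,j-1}&=\tfrac14+O(\varepsilon)&&(j>L+1).\end{aligned}$$
The first line follows from Lemma B.2(b,c). Part (c) applies because column $l_u$ does not write to register $u$. The other lines follow from part (a). All remaining coefficients are exactly zero, since the first four terms of (1) do not change. In particular, $C_{jj}<0$ for every $j$.

Let $l_0$ be the smallest column with $y_{l_0}>0$.

*Step 1: if a block contains a node that is at least $l_0$, then its nodes satisfy $W_l\le W_{l_0}$, with equality when $y_l>0$.* The choice of that block's column agent matters only when all later column agents pass, which has positive probability. If $l_0\ge1$, the column owner of $l_0$ never passes, and $l_0$ is a best response for it. This proves the claim for its block. Every later column agent (every column agent, if $l_0=0$) passes with positive probability, so passing is a best response. By induction over blocks, passing yields $W_{l_0}$ whenever the choice matters. The claim follows.

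If $l_0\ge1$, then $G_{l_0}<0$, so $p_{l_0}=0$. In all cases, (3) gives
$$W_{l_0}\le-\zeta l_0+\zeta/4.\tag{4}$$

*Step 2: $G_j\le0$ for all $j$.* Suppose $G_j>0$. Then $l_0<j$, and the row owner of $j$ never passes, so the $p_l$ in its block sum to one. Step 1 and (4) give $W_l\le\zeta/4$ throughout that block. By (3), its nodes satisfy $p_l\le1/(4m)$ if $l\le L$, and $p_l\le0.4p_{l+1}+O(m\zeta)$ if $l>L$. Their sum is at most $\frac14+\frac23+O(m^2\zeta)<1$, a contradiction.

*Step 3: $l_0=0$.* Suppose $l_0\ge1$. If $l_0>L$, then $y_m>0$; otherwise the largest $l$ with $y_l>0$ would have $G_{l+1}>0$. In that case $G_j\le-\gamma_j<0$, and hence $p_j=0$, for all $j\le l_0$. So whether or not $l_0>L$, (3) gives $W_l\ge-\zeta l-\zeta/4$ for all $l<l_0$. By (4), the column owner of $l_0$ strictly prefers to pass, a contradiction.

*Step 4: the equilibrium evaluates the network.* If $j\ge1$ and $y_j>0$, then $W_j=W_0\ge-\zeta/4$. By (3), $p_j>0$, so $G_j\ge0$. Together with Step 2, this gives
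$$|C_{jj}|\,y_j=\Big(\sum_{l<j}C_{jl}y_l-\gamma_j\Big)_+\qquad(j\in[m]).\tag{5}$$
Consequently $y_m\le\Pi^my_0$, and so $\gamma_j\le\eta^6y_0$. For $j\le L$, the ratios $y_j/y_0$ therefore satisfy the network equations with coefficient errors $O(\Pi\eta)$. Each node multiplies the accumulated error by at most $\Pi$. Since $L+1\le10Nb$, the bracket in (5) for $j=L+1$ equals $\eta^5y_0(\text{output}+O(1/K))$.

*Step 5: the value.* If $\varsigma\ne\operatorname{sgn}(S_q)$, Lemma B.1 and (5) give $y_l=0$ for all $l>L$. The outcome is always $00$, and agent 1's reward is $\frac12+O(\varepsilon)$.

Otherwise $y_{L+1}\ge\eta^5y_0$, and $y_l=(2+O(\varepsilon))y_{l-1}\ge1.9y_{l-1}$ for $l>L+1$. The choice of $m$ gives $y_0\le\eta$, so $\sum_{l\le L+1}y_l\le\Pi y_0\le1/K$. Summing the recursion gives $1=2(1-y_m)+O(\varepsilon)$, that is, $y_m=\frac12+O(\varepsilon)$. Up to $O(\varepsilon)$, agent 1's reward is
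$$\frac12+\frac18\sum_{l>L}y_l(2p_{l+1}-p_l)=\frac12+\frac{y_m}4+\frac18\sum_{l=L+2}^mp_l(2y_{l-1}-y_l)+O(1/K)=\frac58+O(\varepsilon).$$
In both cases, Lemma B.2(a) gives the same estimate for the expected Q-value. ∎

The next lemma handles very small and very large bonuses.

**Lemma B.3 (Extreme bonuses).** *Fix a selection rule and a constant $\beta_0\ge1$, and let $d_0\ge1+16\beta_0^2$.*

*(a) If $\beta\le\beta_0$, some one-state game has regret $K/2$.*

*(b) For every $\beta$, some one-state game has expected regret $\Omega(\min\{K,\beta\sqrt K\})$.*

*Proof.* Agent 1 chooses between a good and a bad feature. Rewards are common to all agents and are paid only at step 2. Here the regularizer is $1$.

(a) Give the bad feature $e_1$ reward $\frac12$, and the good feature $e_2/(4\beta_0)$ reward $1$. Until it is played, the good feature has Q-value $\beta/(4\beta_0)\le\frac14$. After $t$ plays, the bad one has Q-value $\min\{2,\frac t{2(t+1)}+\frac\beta{\sqrt{t+1}}\}$, which is always larger. The good feature is never played.

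(b) Use features $e_1,e_2$, and give the bad one reward $0$. If $\beta\ge\sqrt K/2$, all step-2 Q-values equal $2$ in the first $\lfloor K/16\rfloor$ episodes. The rule then returns one fixed profile. Call a feature bad if it is the more likely one under this profile, breaking a tie arbitrarily, and give the other reward $1$.

If $\beta<\sqrt K/2$, give the good feature reward $\beta/\sqrt K$. Suppose its count plus one is at least $K/2$, and the bad count plus one is at most $K/8$. Then the bad feature is strictly preferred, since $\sqrt8>1+\sqrt2$. It is therefore played at least $K/8-1$ times. ∎

### B.3 Proof of Theorem 3.1

Let $N=\min\{K,\lfloor c_2nA/\log^2K\rfloor\}$, with $c_2$ small enough that $m\le\lfloor n/2\rfloor(A-1)$. We fix absolute constants $\beta_0,c_1,C_1$ below. Lemma B.3 proves the theorem if $\beta\le\beta_0$, if $N<C_1\log K$, or if $\beta>c_1\sqrt N$. In the remaining case use the game of Appendix B.1. Since $\varepsilon\le c_1\sqrt{N/K}$, a small $c_1$ makes every $O(\varepsilon)$ term below at most $\Delta/8$.

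**Regularity.** The probability that $x_{\rm unit}$ is visited exactly once in the run, and that this happens in the first half, is $\lfloor K/2\rfloor K^{-1}(1-1/K)^{K-1}\to1/(2e)$. A Chernoff bound handles the other auxiliary states. So with probability at least $0.17$, every episode $k>K/2$ is regular.

**The bias.** Draw in advance an i.i.d. sequence of next states for each of the two first-step choices. Let $\bar V$ equal agent 1's step-2 reward at auxiliary states and $9/16$ at probe states. Let $\bar v$ be its mean under the risky action. Its mean under the safe action is $\bar v-\frac1{32}$.

For the first $t$ risky samples $X_1,\dots,X_t$, with signed counts $S_q(t)$, put
$$M_t=\sum_{\tau\le t}\bar V(X_\tau)+\frac1{16}\sum_q|S_q(t)|.$$
With $v=t/(2N)$, we have $\mathbb ES_q(t)^2=v$ and $\mathbb ES_q(t)^4\le v+3v^2$. Hölder's inequality gives $\mathbb E|S_q(t)|\ge v/\sqrt{1+3v}$. Hence
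$$\mathbb EM_t\ge t\bar v+\min\{t,\sqrt{Nt}\}/64.$$
One sample changes $M_t$ by at most $2$. By McDiarmid's inequality, more than half of this excess is lost with probability at most $e^{-\Omega(\min\{t,N\})}$. So for large constants $t_0,C_1$, with probability at least $0.99$,
$$M_t\ge t(\bar v+2\Delta)\qquad\text{for all }t_0\le t\le K.$$
Similarly, with probability at least $0.99$, the average of $\bar V$ over the first $t$ safe samples is within $\Delta/4$ of its mean for all $t\in[K/8,K]$.

**The algorithm's choice.** Suppose these three events hold, and set $\beta_0=2\sqrt{t_0+4}$. Consider an episode $k>K/2$ with $t$ earlier risky plays. By Lemma 4.1, their regression targets sum to at least $M_t-O(\varepsilon t)-1$; the last term accounts for $x_{\rm unit}$. Thus
$$Q_1^{1,k}(s_o,\text{risky})\ge\min\Big\{2,\ \frac{M_t-1}{t+4}-O(\varepsilon)+\frac\beta{\sqrt{t+4}}\Big\}\ge\bar v+2\Delta-O(\varepsilon).$$
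For $t<t_0$, the last inequality holds because the bonus is at least $2$. For $t\ge t_0$, it holds because the bonus exceeds $5/(t+4)$.

Once the safe action has been played $K/8$ times, its Q-value is at most $\bar v+\frac54\Delta+O(\varepsilon)$, which is smaller. So with probability at least $0.15$, the risky action is played in at least $K/4$ regular episodes.

**The regret.** In any regular episode, Lemma 4.1 shows that the true value of the risky action is $\bar v+O(\varepsilon)$. The true value of the safe action is $\bar v+\Delta$. The episode's regret is thus at least $\Delta/2$ times the probability of playing risky. Regularity is determined before the episode starts, so
$$\mathbb E\,\mathrm{Regret}(K)\ge\frac\Delta2\cdot0.15\cdot\frac K4=\Omega(\sqrt{NK}).\qquad∎$$

## C Proving Theorem 3.2

### C.1 Preliminary technical results

**Proof of Lemma 4.2.** We may take $\ell$ to be the dimension of the affine space, and identify that space with $\mathbb R^\ell$. Suppose the pairs $(x_r,t_r)$, $r\in[T]$, are shattered by a finite set $\Theta$ of parameters, with $T\ge\ell$. Lower the thresholds slightly so that all the inequalities are strict. It now suffices to approximate the values $V^i_\vartheta(x_r)$, for $\vartheta\in\Theta$, by functions with few sign vectors.

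*Step 1: removing the tie-breaking.* Each of these finitely many games has a compact set $E\subset\mathbb R^n$ of equilibrium payoffs. Let $g_0$ be the sum of the coordinates, and let $g_1,\dots,g_n$ be the coordinates. Put $E_0=E$ and $E_{j+1}=\arg\max_{E_j}g_j$. Then $E_{n+1}$ consists of the selected payoff vector. Fix a small open ball around it.

Suppose all maximizers of a linear functional $\omega$ on $E_{j+1}$ lie in this ball. For small $\tau>0$, so do all maximizers of $g_j+\tau\omega$ on $E_j$, because their limit points as $\tau\to0$ maximize $\omega$ on $E_{j+1}$. Backward induction gives one $\omega$ whose maximizers on $E$ lie in the ball, simultaneously for all our games.

Let $\Psi(\omega)=\max_{v\in E}\langle\omega,v\rangle$. The quotient
$$\big(\Psi(\omega+\gamma e_i)-\Psi(\omega)\big)/\gamma$$
lies between the $i$th coordinates of a maximizer for $\omega$ and a maximizer for $\omega+\gamma e_i$. For small $\gamma>0$, it therefore approximates $V^i_\vartheta(x_r)$ to within the radius of the ball.

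*Step 2: fixing the clipping.* Whether a payoff is clipped is determined by the signs of $H-\langle w^j,\phi\rangle$ and $\phi^\top\Gamma\phi-(H-\langle w^j,\phi\rangle)^2$. By Lemma A.2, there are at most $(O(nsT/\ell))^\ell$ clipping patterns on $x_1,\dots,x_T$. Fix one, and restrict $\Theta$ accordingly.

*Step 3: a polynomial maximum.* Describe the equilibria at $x_r$ by a vector $z$ of at most $3s$ real variables. Use a square root of each action probability, a fourth root of each distinct $\phi^\top\Gamma\phi$, and a square root of the slack in each best-response inequality. The equilibrium conditions become polynomial equations in $(\vartheta,z)$ of degree at most $2n+2$. The payoff vector $v(\vartheta,z)$ obeys the same degree bound.

Let $R$ be the sum of the squares of these equations, let $g=4n+6$, and put
$$P_\omega(\vartheta,z)=\langle\omega,v(\vartheta,z)\rangle-BR(\vartheta,z)-\tau\sum_jz_j^g.$$
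For $B,\tau>0$, the function $\hat\Psi_\omega(\vartheta)=\max_zP_\omega$ is finite and continuous on $\mathbb R^\ell$. For $\vartheta\in\Theta$, the set $\{R=0\}$ is compact and nonempty. Hence $\hat\Psi_\omega(\vartheta)\to\Psi(\omega)$ as first $B\to\infty$ and then $\tau\to0$. Choose $B,\tau$ so that
$$f_r=(\hat\Psi_{\omega+\gamma e_i}-\hat\Psi_\omega)/\gamma-t_r$$
has the strict sign of $V^i_\vartheta(x_r)-t_r$ on $\Theta$.

*Step 4: counting.* At a maximizer, the equation $\partial_jP_\omega=0$ expresses $z_j^{g-1}$ as a polynomial of lower degree in $z$. Use these equations to reduce $z^aP_\omega$ for each monomial $z^a$ whose exponents are all at most $g-2$. Each round of reduction lowers the degree in $z$, and raises the degree in $\vartheta$ by at most $g$.

This produces a square matrix $M_\omega(\vartheta)$ of order at most $g^{3s}$, with polynomial entries of degree $O(sg^2)$. The vector of those monomials at the maximizer is nonzero, and it is an eigenvector with eigenvalue $\hat\Psi_\omega(\vartheta)$. Therefore $f_r(\vartheta)=0$ implies
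$$\det\big(M_{\omega+\gamma e_i}\otimes I-I\otimes M_\omega-\gamma t_rI\big)=0.$$
After a small change of $t_r$, this determinant is a nonzero polynomial in $\vartheta$ of degree $(2n)^{O(s)}$.

By continuity, the signs of the $f_r$ are constant on each component of the set where none of the $T$ determinants vanishes. That set is dense, so it realizes every strict sign vector. Lemma A.2 and Step 2 give
$$2^T\le\big((2n)^{O(s)}T/\ell\big)^{2\ell},$$
and so $T=O(\ell s\log(2n))$. ∎

**Proof of Lemma 4.3.** Let $\nu$ be the total variation measure of $\mu_h$, normalized to have mass one. Then $\mathcal P_h(\cdot\mid x,a)\le\sqrt d\,\nu$ for all $(x,a)$. We may therefore generate the states $x^\tau_{h+1}$ by rejection sampling from a single i.i.d. sequence $Y_1,Y_2,\dots$ with law $\nu$. Each trial succeeds with probability $1/\sqrt d$. Put $T=K\lceil\sqrt d\log(4K/\delta)\rceil$. With probability at least $1-\delta/4$, these states form a subsequence of $Y=(Y_1,\dots,Y_T)$.

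For $V\in\mathcal V$ with values in $[0,H]$, round down to $g=\frac HK\#\{j\in[K]:V\ge jH/K\}$. By Sauer's lemma, the rounded functions have at most $M=(2TK+1)^D$ restrictions to any $2T$ points. Let $Y'$ be a copy of $Y$ independent of the run, and put $u=4+\lceil\log_2(12M^2/\delta)\rceil$. Consider two bad events:

1. Two rounded functions agree on $Y'$ and differ on at least $u$ entries of $Y$.
2. Two rounded functions agree on $Y'$ and differ on a set of $\nu$-measure greater than $2u/T$.

Randomly swapping each $Y_t$ with $Y_t'$ shows that the first event has probability at most $M^22^{-u}\le\delta/12$. Given any $Y'$ in the second event, the first has probability at least $\frac12$, by Chebyshev's inequality. The second thus has probability at most $\delta/6$.

Choose one representative $g'$ for each restriction to $Y'$. These at most $M$ functions are independent of the run. By Lemma A.1, with probability at least $1-\delta/4$, the squared norm in the statement is at most $H^2(d\log(1+K)+2\log(4M/\delta))$ for all of them and all $k$.

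Now write $V=g'+(g-g')+(V-g)$, where $g'$ represents $g$. For arbitrary reals $b_\tau$,
$$\Big\|\sum_{\tau<k}\phi_h^\tau b_\tau\Big\|^2_{(\Lambda_h^k)^{-1}}\le\sum_{\tau<k}b_\tau^2.$$
The part $V-g$ therefore contributes at most $H^2$. Outside the bad events, the part $g-g'$ satisfies
$$\sum_\tau(g-g')^2(x^\tau_{h+1})\le uH^2,\qquad\sum_\tau\big(\mathbb P_h(g-g')(x_h^\tau,a_h^\tau)\big)^2\le KH^2\sqrt d\,\frac{2u}T\le2uH^2.$$
The triangle inequality finishes the proof. ∎

### C.2 Proof of Theorem 3.2

Each $V_h^{i,k}$ with $h\le H$ has the form $V^i_\vartheta$, with $\Gamma=\beta^2(\Lambda_h^k)^{-1}$ and at most $nd+d^2$ parameters. If $H=2$, the only nonzero continuation value is $V_2^{i,k}$. In that case $w_2^{j,k}=(I-\Gamma/\beta^2)\theta_2^j$ for every $j$, so $\vartheta$ lies in a fixed affine space of dimension at most $d^2$.

Apply Lemmas 4.2 and 4.3 to every pair $(i,h)$, with failure probability $\delta/(2nH)$. We work on the resulting event and show by backward induction that
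$$0\le V_h^{i,\dagger,\pi^k_{-i}}\le V_h^{i,k}\le H.\tag{6}$$
This is trivial at step $H+1$. Assume it at step $h+1$, and write $V=V_{h+1}^{i,k}$. Then $r_h^i+\mathbb P_hV=\langle\phi,w^\star\rangle$ with $\|w^\star\|\le2H\sqrt d$, and
$$w_h^{i,k}-w^\star=(\Lambda_h^k)^{-1}\Big(-w^\star+\sum_{\tau<k}\phi_h^\tau\big[V(x_{h+1}^\tau)-\mathbb P_hV(x_h^\tau,a_h^\tau)\big]\Big).$$
For large $c_\beta$, Lemma 4.3 and the Cauchy–Schwarz inequality give
$$\big|\langle\phi,w_h^{i,k}\rangle-r_h^i-\mathbb P_hV\big|\le\beta\|\phi\|_{(\Lambda_h^k)^{-1}}.\tag{7}$$
Hence $Q_h^{i,k}\ge r_h^i+\mathbb P_hV_{h+1}^{i,\dagger,\pi^k_{-i}}$, since the right side is at most $H$. Because $\pi_h^k(x)$ is an equilibrium,
$$V_h^{i,k}(x)=\max_{a_i}\mathbb E_{a_{-i}\sim\pi^k_{-i,h}(x)}Q_h^{i,k}(x,a).$$
This proves (6) at step $h$.

Inequality (7) also gives $Q_h^{i,k}\le r_h^i+\mathbb P_hV_{h+1}^{i,k}+2\beta\|\phi\|_{(\Lambda_h^k)^{-1}}$. Unrolling this along $\pi^k$ and using (6), we obtain
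$$\mathrm{Regret}(K)\le2\beta\sum_{h=1}^H\sum_{k=1}^K\mathbb E_{\pi^k}\|\phi(x_h,a_h)\|_{(\Lambda_h^k)^{-1}}.$$
The norms lie in $[0,1]$. By the Azuma–Hoeffding inequality, Cauchy–Schwarz and Lemma A.1, with probability at least $1-\delta/2$ every inner sum is at most
$$\sqrt{2dK\log(1+K)}+\sqrt{2K\log(2H/\delta)}.$$
Thus, with probability at least $1-\delta$,
$$\mathrm{Regret}(K)=O\big(\beta H\sqrt{dK\iota}\big)=O\Big(\sqrt{d\,\ell\,H^4sK\iota^3}\Big).\qquad∎$$
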